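# A Sharp Threshold for Rank-One Solutions of the Second-Order Moment Relaxation of Spiked Gaussian Cubics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the second-order moment (degree-four sum-of-squares) relaxation of maximizing $\lambda d^{3/4}\langle u,x\rangle^3+\langle g,x^{\otimes3}\rangle$ over the unit sphere or the normalized binary cube. Here $u$ is a fixed feasible point and $g$ has independent standard Gaussian entries. For fixed $\lambda\ge0$ and $d\to\infty$, we prove that the value of the relaxation is $(\max\{\lambda,\lambda_\star\}+o(1))d^{3/4}$ with high probability. The constant $\lambda_\star\in(0.400,0.415)$ is determined by three scalar equations involving two free semicircular variables. Above $\lambda_\star$, the relaxation has a unique solution, which has rank one. Below $\lambda_\star$, it is not tight and its solutions are asymptotically uncorrelated with $u$. On the sphere, for $\lambda>\lambda_\star$, eigenvector rounding and power iteration find the global maximizer from every feasible moment matrix whose value exceeds $\lambda_\star d^{3/4}$ by a fixed factor.

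**Keywords** Semidefinite programming · Polynomial optimization · Rank-one solutions · Tensor PCA · Free probability

**Mathematics Subject Classification** 90C22 · 90C23 · 60B20

## 1 Introduction

Let $\Omega$ be the unit sphere of $\mathbb R^d$ or the cube $\{\pm d^{-1/2}\}^d$. Fix $u\in\Omega$, and let $g\in(\mathbb R^d)^{\otimes3}$ have independent $\mathcal N(0,1)$ entries. We consider
$$p^\star=\max_{x\in\Omega}\ \big\{p(x):=\lambda d^{3/4}\langle u,x\rangle^3+\langle g,x^{\otimes3}\rangle\big\}.\tag{POP}$$
This is maximum likelihood estimation for order-three tensor PCA [14]. For $\lambda=0$ it is the maximization of a random cubic form.

**The SDP Relaxation.** A *pseudo-expectation* is a linear functional $L$ on polynomials of degree at most four such that $L(1)=1$, $L(q^2)\ge0$ and $L(qe)=0$ whenever $\deg q\le2$. Here $e$ ranges over the equations of $\Omega$, namely $\|x\|^2-1$ or the polynomials $x_i^2-1/d$. The moment matrix of $L$ is $X=L([x]_2[x]_2^{\mathsf T})$, where $[x]_2$ lists the monomials of degree at most two. Lasserre's second-order relaxation [10] is
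$$f^\star=\max_L L(p).\tag{P}$$
It is *tight* if $f^\star=p^\star$.

**Tightness in Experiments and in Theory.** Relaxations of this kind often have rank-one solutions in practice [8, 15]. Yang, Liang, Carlone and Toh [15] observed this for random polynomials on both domains, with $d\le60$. Their solver STRIDE exploits it by combining projected gradient steps with eigenvector rounding and local search. They left open when the latter steps provably help.

For (POP), the known results give orders of magnitude. Hopkins, Shi and Steurer [7] identified the scale $d^{3/4}$ up to logarithmic factors. Logarithms were removed from the algorithmic guarantees in [2, 9]. Bounds matching up to constants for forms of even degree appear in [3]. To our knowledge, neither the leading constant of (P) nor the point at which it becomes exactly tight was known.

**Our Contribution.** We determine both. Let $\rho_\star\in(0.96,1.03)$ be the constant of Theorem 2, and put $\lambda_\star=\sqrt{\rho_\star/6}$.

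**Theorem 1.** *Fix $\lambda\ge0$. On either domain, the following hold with high probability as $d\to\infty$.*

1. *$p^\star=(\lambda+o(1))d^{3/4}$ and $f^\star=(\max\{\lambda,\lambda_\star\}+o(1))d^{3/4}$.*
2. *If $\lambda>\lambda_\star$, then (POP) has a unique maximizer $x^\star$, and $[x^\star]_2[x^\star]_2^{\mathsf T}$ is the unique optimal moment matrix. On the cube, $x^\star=u$.*
3. *If $\lambda<\lambda_\star$, then (P) is not tight, and every optimal $L$ has $L(\langle u,x\rangle^2)=o(1)$.*

This threshold belongs to the relaxation. Algorithms with larger polynomial running time succeed for every fixed $\lambda>0$ [9, 11].

The closest work in method is that of Potechin and Xu [13] on the Lovász theta function, and its extension to ellipsoid fitting [4]. These papers build sharp SDP solutions by recursively correcting polynomials of asymptotically free graph matrices, and we use that idea. Bounding norms by flattenings and cuts goes back to [6, 1]. Sorting four-legged diagrams by their two-edge cuts is the parquet decomposition of many-body physics [5].

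### 1.1 A Four-Cycle Example

We describe informally what is special about cubics. Let $G=6^{-1/2}\sum_{\pi\in S_3}g^\pi$, where $\pi$ permutes the indices, and let $G_i$ be the matrix slices of $G$. As in [7], Cauchy–Schwarz reduces an upper bound for the cubic to one for
$$\|G(x,x)\|^2=\sum_i(x^{\mathsf T}G_ix)^2.$$
One Gram matrix of this quartic is $\sum_iG_i\otimes G_i$. After centering and division by $d^{3/2}$, it behaves like a semicircular variable $h$ with spectrum $[-2,2]$. This certifies the constant $2$ in place of $\rho_\star$.

To improve the bound, we add Gram matrices of the zero polynomial, such as a tensor minus an index-permuted copy. The matrix $h^2-1$ is essentially four copies of $G$ contracted around a cycle. Its four indices can be paired in three ways, and *two* of these exhibit it as a matrix product. Every larger network in our construction is a product in at most one way. The four-cycle therefore has its own weight in the limiting problem.

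The example leaves three questions.

**Question 1.** What is the best constant that such corrections can give?

**Question 2.** Can it be matched by exactly feasible primal and dual points in finite dimension?

**Question 3.** What does it imply for rank-one solutions and for rounding?

Section 2 answers Question 1 with a dimension-free conic program. Section 3 answers Question 2. Sections 4 and 5 answer Question 3. Two lemmas are proved in the appendices.

**Notation.** We write $\|\cdot\|$ for Hilbert space norms of vectors and operator norms of matrices, and $\|\cdot\|_F$ for the Frobenius norm. A 4-tensor is also a $d^2\times d^2$ matrix, with rows $(i_1,i_2)$ and columns $(i_3,i_4)$. The projector onto symmetric matrices is $\mathcal I$, and $\omega=\operatorname{vec}(I)/\sqrt d$. The $d\times d^2$ flattening of $G$ is $\widehat G$. "With high probability" (w.h.p.) means with probability tending to one.

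## 2 A Dimension-Free Conic Program

Let $\mathcal A$ be the real span of all words in two symbols $h,z$. Juxtaposition denotes concatenation, $*$ denotes reversal, and $1$ is the empty word. Define a product with unit $1$ by
$$(va)\cdot(bw)=vabw+\mathbf 1_{a=b}\ v\cdot w,\qquad a,b\in\{h,z\}.\tag{1}$$
This is the standard Fock space description of the real polynomials in two free semicircular operators $h,z$, each of norm $2$ (see [12]). The coefficient $\varphi$ of the empty word is a trace, and the words are orthonormal for $\varphi(F^*\cdot F')$. For example, the word $hh$ is the polynomial $h^2-1$.

Let $\mathcal H$ be the completion of the self-adjoint part of $\mathcal A$. Let $\mathcal K\subset\mathcal H$ be the closure of the sums of squares $\sum_jP_j^*\cdot P_j$. Write $F\in\mathcal H$ as
$$F=F_0+F_hh+F_zz+F_{hh}hh+R_F,$$
where $R_F$ collects all other words. Define the seminorms
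$$\nu_P(F)=\big(\tfrac12F_{hh}^2+2\|R_F\|^2\big)^{1/2},\qquad \nu_D(F)=\big(2F_{hh}^2+\tfrac12\|R_F\|^2\big)^{1/2}.$$
The limiting programs are
$$\max\{F_h\mid F\in\mathcal K,\ F_0=1,\ F_z\ge\nu_P(F)\},\tag{2}$$
$$\min\{S_0\mid S\in\mathcal K,\ S_h=-1,\ -S_z\ge\nu_D(S)\}.\tag{3}$$
We write $Y=Y_+-Y_-$ for the decomposition of a self-adjoint operator into positive and negative parts.

**Theorem 2.** *Programs (2) and (3) attain a common value $\rho_\star\in(0.96,1.03)$. There are real $c_0,c_1,c_2$ such that $Y=z+c_0+c_1h+c_2(h^2-1)$ satisfies $\langle Y_+,h\rangle>0$ and*
$$\langle Y_+,z\rangle=\tfrac23,\qquad \langle Y_+,h^2-1\rangle=\tfrac43c_2,\qquad \varphi(Y_+)\varphi(Y_-)+\langle Y_+,h\rangle\langle Y_-,h\rangle=0.\tag{4}$$
*Every such triple gives $\rho_\star=\langle Y_+,h\rangle/\varphi(Y_+)$.*

*Proof.* **Self-duality.** For self-adjoint $Y\in\mathcal A$, uniform polynomial approximation of $\sqrt{t_\pm}$ shows that $Y_\pm\in\mathcal K$. Since $\varphi$ is a trace, $\mathcal K$ lies in its dual cone. Conversely, let $S$ lie in the dual cone, and take self-adjoint $Y_n\in\mathcal A$ converging to $S$. Then $\|(Y_n)_-\|^2\le\langle S-Y_n,(Y_n)_-\rangle$, so $(Y_n)_+\to S$. Thus $\mathcal K$ is self-dual.

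**Duality.** Feasible $F,S$ satisfy
$$0\le\langle F,S\rangle\le S_0-F_h+F_zS_z+\nu_P(F)\nu_D(S)\le S_0-F_h.\tag{5}$$
Since $2\pm h$ and $2\pm z$ belong to $\mathcal K$, the feasible set of (2) is bounded. It is closed and convex, so the maximum $\rho_\star$ is attained.

The point $1+z/2$ satisfies the last constraint of (2) strictly. Hence there is a Lagrange multiplier $\alpha\ge0$ with
$$F_h+\alpha F_z-\rho_\star F_0\le\alpha\nu_P(F)\qquad(F\in\mathcal K).$$
By the Hahn–Banach sandwich theorem, some functional $\langle S',\cdot\rangle$ dominates the left side on $\mathcal K$ and is at most $\alpha\nu_P$ everywhere. Then $S'$ involves only words of length at least two, and $\nu_D(S')\le\alpha$. By self-duality, $S=\rho_\star-h-\alpha z+S'$ is feasible for (3).

**Bounds.** Let $y=\sqrt\theta\,h+\sqrt{1-\theta}\,z$ and $\psi=\arcsin\frac1{10}$. Expand $f=(y+\frac15)_+$ in the orthonormal concatenation powers $1,y,yy,\dots$, with coefficients $f_k$. Integration against the semicircle law gives
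$$f_0=\frac{4\cos^3\psi}{3\pi}+\frac1{10}+\frac{\psi+\sin\psi\cos\psi}{5\pi}\approx0.53077,\qquad f_2=\frac{4\cos^5\psi}{5\pi}\approx0.24833,$$
$$f_1=\frac12+\frac{\psi+\frac23\sin2\psi+\frac1{12}\sin4\psi}{\pi}\approx0.58446,$$
and $n:=\sum_{k\ge2}f_k^2=f_1+f_0/5-f_0^2-f_1^2\approx0.06730$.

The element $f/f_0$ is feasible for (2) if $(1-\theta)f_1^2\ge2n-\frac32\theta^2f_2^2$. This holds at $\theta=0.762$, where the value is $\sqrt\theta f_1/f_0>0.96$.

A positive multiple of $(y+\frac15)_-=f-y-\frac15$ is feasible for (3) if $(1-\theta)(1-f_1)^2\ge\frac n2+\frac32\theta^2f_2^2$. This holds at $\theta=0.6$, where the value is $(f_0-\frac15)/(\sqrt\theta(1-f_1))<1.03$.

**The equations.** For optimal $F,S$, equality holds throughout (5). If $S_z=0$, then $S=\rho_\star-h$, which forces $\rho_\star\ge2$. So $S_z<0$. If $\nu_P(F)=0$, equality gives $F=1+\rho_\star h$, which forces $\rho_\star\le\frac12$. Therefore $F_z=\nu_P(F)>0$, and equality in Cauchy–Schwarz gives
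$$(S_{hh},R_S)=\frac{-S_z}{F_z}\big(\tfrac12F_{hh},\,2R_F\big).$$
Rescale $F,S$ by positive factors so that $F_z=\frac23$ and $S_z=-\frac13$. Then $R_S=R_F$ and $S_{hh}=F_{hh}/4$, so $Y=F-S$ has the stated form. Uniqueness of Moreau's decomposition gives $F=Y_+$ and $S=Y_-$, and (4) follows.

Conversely, assume (4). The elements $Y_\pm$ have the same remainder $R$, and their orthogonality gives $\|R\|^2=\frac29-\frac49c_2^2$. Hence $\nu_P(Y_+)=\frac23$ and $\nu_D(Y_-)=\frac13$. After normalization, $Y_+$ and $Y_-$ are feasible for (2) and (3). Their values agree by the third equation. ∎

## 3 From the Conic Program to the Relaxation

**Theorem 3.** *For every fixed $\varepsilon>0$, the following hold w.h.p.*

*(a) The polynomial $(\rho_\star+\varepsilon)d^{3/2}\|x\|^4-\|G(x,x)\|^2$ is a sum of squares of quadratic forms.*

*(b) On either domain, there is a pseudo-expectation $L$, not depending on $u$, with $L(xx^{\mathsf T})\preceq\frac2dI$ and $L(G(x,x,x))\ge(\sqrt{\rho_\star}-\varepsilon)d^{3/4}$.*

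We prove this by replacing $z$ with a combination of tensor networks, chosen to enforce the linear constraints of the relaxation.

### 3.1 Diagrams

A *diagram* is a finite nonempty cubic graph with four pendant edges, called *legs* and labelled $1,\dots,4$. Isomorphisms preserve the labels. For a vertex set $W$, let $\partial W$ count the edges, including legs, with exactly one end in $W$.

A diagram is *admissible* if it has no loops and $\partial W\ge4$ whenever $|W|\ge2$. The smallest examples are the two-vertex diagrams $H_{12},H_{13},H_{14}$. In $H_{1j}$, legs $1$ and $j$ share a vertex. Let $\mathcal D$ consist of all admissible diagrams except $H_{12}$. The composition $DD'$ joins legs $3,4$ of $D$ to legs $1,2$ of $D'$.

A diagram *splits along $ij|kl$* if some vertex set carries exactly the legs $i,j$ and is joined to the other vertices by exactly two edges. For $12|34$ we call such a set a *split*. A diagram in $\mathcal D$ is *prime* if it has no split. Finally, put
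$$\operatorname{cut}(W)=\partial W+2-2\,\#\{\text{legs among }1,2\text{ attached to }W\}.$$
This counts the edges separating $W$ and the outer ends of legs $1,2$ from everything else.

**Lemma 1.** *(a) The class $\mathcal D$ is closed under composition. In $D\in\mathcal D$ we have $\operatorname{cut}(W)\ge2$, with equality exactly when $W$ is empty, all of $V(D)$, or a split.*

*(b) The splits of a composition of $m$ primes are the unions of its first $j$ factors, $0<j<m$.*

*(c) An admissible diagram with more than four vertices splits along at most one of the three pairings of its legs.*

The proof is in Appendix A.

Give linear combinations of diagrams the inner product $\langle D,D'\rangle=2|\mathrm{Iso}(D,D')|$. The group $S_4$ acts isometrically by relabelling legs. Let $\Gamma$ be the subgroup of order eight preserving $12|34$. A *letter* is a finite $\Gamma$-invariant combination of primes.

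By Lemma 1(b), an isomorphism between compositions of primes consists of isomorphisms between their factors, with two possible matchings of the joining edges at each junction. Thus letters satisfy
$$\langle a_1\cdots a_m,\ b_1\cdots b_{m'}\rangle=\mathbf 1_{m=m'}\prod_i\langle a_i,b_i\rangle.\tag{6}$$

We need two particular letters. The first is $h=\frac12(H_{13}+H_{14})$, with $\|h\|=1$. The second is the four-cycle $\square$ with legs in cyclic order $1,3,2,4$, with $\|\square\|^2=2$. The composition $hh$ is the average of the other two labelled four-cycles.

For $F\in\mathcal A$ and a letter $\xi$, form $F(h,\xi)$ by replacing $z$ with $\xi$ and reading words as compositions. For a $\Gamma$-invariant combination or tensor $R$, put $R^\times=R^{(23)}+R^{(24)}$. Then $R+R^\times$ is $S_4$-invariant.

**Lemma 2.** *Let $R\in\mathcal A$ be self-adjoint and supported on words other than $1,h,z,hh$. Suppose $2\beta^2+2\|R\|^2\le1$. For every $\varepsilon>0$ there is a letter $\xi\perp h$ with $\|\xi\|\le1$ such that $\beta\square+R(h,\xi)^\times-\xi$ is a letter of norm at most $\varepsilon$.*

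*Proof.* Let $\mathcal B$ be the set of letters of norm at most one supported on diagrams with at least four vertices. Put $\Psi(\xi)=\beta\square+R(h,\xi)^\times$.

For $\xi\in\mathcal B$, every diagram in $R(h,\xi)$ has at least six vertices and splits along $12|34$. By Lemma 1(c), the two relabelled copies consist of primes and have disjoint supports. By (6),
$$\|\Psi(\xi)\|^2=2\beta^2+2\|R(h,\xi)\|^2\le1.$$
So $\Psi$ maps $\mathcal B$ to itself. It is Lipschitz there, again by (6).

The part of $\Psi(\xi)$ with at most $k+2$ vertices depends only on the part of $\xi$ with at most $k$ vertices. Each coefficient of $\Psi^j(0)$ is therefore eventually constant in $j$. The limiting series $\xi_\infty$ has norm at most one, and its truncations $\xi_k\in\mathcal B$ to at most $k$ vertices converge to it. The sequence $\Psi(\xi_k)$ is Cauchy and agrees with $\xi_\infty$ up to $k+2$ vertices, so it has the same limit. Take $\xi=\xi_k$ with $k$ large. ∎

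### 3.2 Random Matrices

Let $D$ have $v$ vertices. Define the random 4-tensor
$$[D]_{i_1i_2i_3i_4}=d^{-3v/4}\sum\ :\!\prod_{w\in V(D)}G_{I(w)}\!:\ .$$
The sum runs over labels in $\{1,\dots,d\}$ of the internal edges. Leg $k$ has label $i_k$, and $I(w)$ is the triple of labels at $w$. The colons denote the Gaussian Wick product. Extend linearly, and put $[1]=\mathcal I$.

Relabelling legs permutes tensor indices, so it preserves the associated quartic form. Also,
$$[H_{12}]=d^{-3/2}\big(\widehat G^{\mathsf T}\widehat G-(2d+4)\mathcal I\big).\tag{7}$$

**Lemma 3.** *For fixed $D,\eta,\xi,F$ as below, the following hold w.h.p.*

*(a) If $D$ is admissible, then $[D]\omega$, viewed as a $d\times d$ matrix, has norm at most $d^{-1/2+o(1)}$. So do all the slices $([D]_{ijil})_{j,l}$, $1\le i\le d$.*

*(b) If $\eta$ is a letter, then $\pm[\eta]\preceq(2\|\eta\|+o(1))\mathcal I+\sqrt d\,\omega\omega^{\mathsf T}$.*

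*(c) Let $F\in\mathcal A$ be a sum of squares, and let $\xi\perp h$ be a letter with $\|\xi\|\le1$. Then $[F(h,\xi)]=M+E$, where $M\succeq-o(1)\mathcal I$. The tensor $E$ is $\Gamma$-invariant and is a sum of boundedly many terms $\operatorname{vec}(U)\operatorname{vec}(U')^{\mathsf T}$ with $\|U\|,\|U'\|\le d^{-1/2+o(1)}$.*

The proof is in Appendix B. The two relabellings turn $\operatorname{vec}(U)\operatorname{vec}(U')^{\mathsf T}$ into Kronecker products, up to a permutation of columns. Hence
$$\|E\|\le d^{o(1)},\qquad\|E^\times\|\le d^{-1+o(1)}.\tag{8}$$

### 3.3 Proof of Theorem 3

It suffices to obtain errors $O(\varepsilon)$. Take optimal solutions of (2) and (3), and add small multiples of $1+z/2$ and $1-z/2$, respectively. Approximating and rescaling gives sums of squares $F,S\in\mathcal A$ that are feasible, satisfy the last constraints strictly, and have values within $\varepsilon$ of $\rho_\star$. These elements, and the letters chosen below, do not depend on $d$.

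**The certificate.** Put $a=-S_z>\nu_D(S)$. Apply Lemma 2 with $\beta=S_{hh}/a$ and $R=R_S/(2a)$. It gives $\xi$ such that
$$\eta=S_{hh}\square+\tfrac12R_S(h,\xi)^\times-a\xi$$
has norm at most $\varepsilon$. We have
$$S(h,\xi)-\eta=S_0-h+S_{hh}(hh-\square)+\big(R_S(h,\xi)-\tfrac12R_S(h,\xi)^\times\big).$$
The last two terms have zero quartic form. Write $[S(h,\xi)]=M+E$ as in Lemma 3(c). By Lemma 3 and (8),
$$M+\tfrac12E^\times-[\eta]+3\varepsilon\mathcal I+\sqrt d\,\omega\omega^{\mathsf T}\succeq0.$$
The tensors $E$ and $\frac12E^\times$ have the same quartic form. By (7), the quartic form of the displayed matrix is therefore
$$(S_0+3\varepsilon+o(1))\|x\|^4-d^{-3/2}\|G(x,x)\|^2.$$
This proves (a).

**The fourth moments.** Put $a=F_z>\nu_P(F)$ and $\rho=F_h>0$. Apply Lemma 2 with $\beta=F_{hh}/(2a)$ and $R=R_F/a$. It gives a new $\xi$ such that
$$\eta=\tfrac12F_{hh}\square+R_F(h,\xi)^\times-a\xi$$
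has norm at most $\varepsilon$. The combination
$$\begin{aligned}Z&:=F(h,\xi)-1+\eta+\tfrac\rho2H_{12}\\&=\tfrac\rho2(H_{12}+H_{13}+H_{14})+F_{hh}\big(hh+\tfrac12\square\big)+R_F(h,\xi)+R_F(h,\xi)^\times\end{aligned}$$
is $S_4$-invariant. The tensor $J=\mathcal I+\frac d2\omega\omega^{\mathsf T}$ is also fully symmetric. Write $[F(h,\xi)]=M+E$, put $\theta=1+3\varepsilon$, and define the fully symmetric tensor
$$T=\theta J+[Z]-E-E^\times.$$
Expanding, and using Lemma 3, (7) and (8), gives
$$\begin{aligned}T&=3\varepsilon J+\tfrac d2\omega\omega^{\mathsf T}+M+[\eta]-E^\times+\tfrac\rho2[H_{12}]\\&\succeq(\varepsilon-o(1))\mathcal I+\tfrac\rho2d^{-3/2}\widehat G^{\mathsf T}\widehat G.\end{aligned}\tag{9}$$
The last term leaves room for third moments proportional to $G$. Put $\mu=(\rho/(1+4\varepsilon))^{1/2}d^{-9/4}$.

**The sphere.** The partial trace of $T$ is $\sqrt d\,T\omega$. By Lemma 3(a) and (8), it equals $\frac{\theta d}2I+o(d)$ in operator norm. Hence $\operatorname{tr}T=(\theta+o(1))d^2/2$.

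Set $L(x^{\otimes4})=T/\operatorname{tr}T$ and $L(x^{\otimes3})=\mu G$. Define the lower moments by partial traces. The linear constraints then hold, and $L(xx^{\mathsf T})=\frac1dI+o(1/d)$.

Modulo $\|x\|^2-1$, a polynomial of degree at most two is a linear form plus a quadratic form. Positivity of $L$ thus reduces to the Schur complement inequality
$$T/\operatorname{tr}T\succeq\mu^2\,\widehat G^{\mathsf T}L(xx^{\mathsf T})^{-1}\widehat G,$$
which follows from (9). Finally, $L(G(x,x,x))=\mu\|G\|_F^2=(1+o(1))\mu d^3$, as required.

**The cube.** Define $L$ on multilinear monomials and extend it using $x_i^2=1/d$. Put $L(1)=1$, and let $L$ vanish in degrees one and two. For distinct indices, put
$$L(x_ix_jx_k)=\mu G_{ijk},\qquad L(x_ix_jx_kx_l)=\frac{2T_{ijkl}}{\theta d^2}.$$
Let $q=x^{\mathsf T}Qx$, where $Q$ is symmetric with zero diagonal, and let $T'=T-\theta J$. The terms of $\langle Q,T'Q\rangle$ with a repeated index sum to
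$$4\sum_{i,j,l}Q_{ij}Q_{il}T'_{ijil}-2\sum_{i,j}Q_{ij}^2T'_{ijij}=o(1)\|Q\|_F^2,$$
by Lemma 3(a) and the form of $E$. Thus (9) gives
$$L(q^2)\ge\frac{2\varepsilon-o(1)}{\theta d^2}\|Q\|_F^2+\frac\rho\theta d^{-7/2}\|\widehat GQ\|^2.$$
Moreover, $L(x_iq)=\mu\big((\widehat GQ)_i-2\sum_jG_{iij}Q_{ij}\big)$. Since $\max_i\sum_jG_{iij}^2=O(d)$ w.h.p.,
$$\|L(xq)\|\le\mu\big(\|\widehat GQ\|+O(\sqrt d)\|Q\|_F\big).$$
It follows that $d\|L(xq)\|^2\le L(q^2)$ for large $d$, uniformly in $Q$. Since $L(xx^{\mathsf T})=I/d$, $L(x)=0$ and $L(q)=0$, this proves positivity. The objective is again $(1+o(1))\mu d^3$. ∎

## 4 The Rank-One Threshold

We now prove Theorem 1. Put $\bar G=G/\sqrt6$, so that $\bar G(x,x,x)=\langle g,x^{\otimes3}\rangle$. The standard net bound shows that, w.h.p., $|\bar G(x,y,y')|=O(\sqrt d)$ for all unit vectors $x,y,y'$. Hence $p^\star=\lambda d^{3/4}+O(\sqrt d)$.

By Theorem 3(a), $\Lambda^2\|x\|^4-\|\bar G(x,x)\|^2$ is a sum of squares for some $\Lambda=(\lambda_\star+o(1))d^{3/4}$. This remains true after any linear substitution in $x$, even one depending on $g$.

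**Basic estimates.** Every pseudo-expectation on the cube is one on the sphere. Given $L$ and a unit vector $v$, write
$$t=\langle v,x\rangle,\qquad w=x-tv,\qquad m=L(\|w\|^2),\qquad s=L(t^2-t^3).$$
Modulo the sphere equation, $2(t^2\pm t^3)=(t\pm t^2)^2+t^2\|w\|^2$. Therefore
$$|L(t^3)|\le L(t^2)=1-m,\qquad s\ge\tfrac12L((t-t^2)^2)\ge0.\tag{10}$$
Also $L(t^2\|w\|^2)+L(\|w\|^4)=m$. For any matrix $Q$ and vector $c$, Cauchy–Schwarz gives
$$\begin{gathered}|L(\bar G(w,w,w))|\le\Lambda m,\qquad|L(t\,w^{\mathsf T}Qw)|\le\|Q\|m,\\|L(\langle c,w\rangle^3)|\le\|c\|^3m,\qquad|L(t^2\langle c,w\rangle)|\le\|c\|.\end{gathered}\tag{11}$$

**Parts 1 and 3.** Take $v=u$ and expand $p(tu+w)$. Uniformly over feasible $L$,
$$d^{-3/4}L(p)\le\lambda_\star+(\lambda-\lambda_\star)L(\langle u,x\rangle^2)+o(1).\tag{12}$$
This gives the upper bound on $f^\star$. Evaluation at $u$ has value $(\lambda+o(1))d^{3/4}$. For the functional of Theorem 3(b), the signal contributes $O(d^{-1/4})$ by (10), so $f^\star\ge(\lambda_\star-o(1))d^{3/4}$. Part 1 follows. Part 3 follows from part 1 and (12).

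**Part 2 on the sphere.** Let $v$ be any global maximizer, and let $u'$ be the projection of $u$ onto $v^\perp$. Since $p(v)\ge p(u)$, we have $\langle u,v\rangle=1-o(1)$. Stationarity gives
$$\lambda d^{3/4}\langle u,v\rangle^2u+\bar G(v,v)=p(v)v,$$
so $\|u'\|=O(d^{-1/4})$. Stationarity also removes the term linear in $w$ from
$$p(x)=p(v)t^3+t\,w^{\mathsf T}Qw+\lambda d^{3/4}\langle u',w\rangle^3+\bar G(w,w,w).$$
Here $Q=3\lambda d^{3/4}\langle u,v\rangle u'u'^{\mathsf T}+3\bar G(v,\cdot,\cdot)$ has norm $O(\sqrt d)$. Using $L(t^3)=1-m-s$ and (11), we obtain
$$p(v)-L(p)\ge d^{3/4}\big[(\lambda-\lambda_\star-o(1))\,m+(\lambda-o(1))\,s\big].\tag{13}$$

**Part 2 on the cube.** Take $v=u$. The same expansion holds with $u'=0$ and an extra term $t^2\langle c,x-u\rangle$, where $c$ is the projection of $3\bar G(u,u)$ onto $u^\perp$. Since $u$ is fixed, $\|c\|_\infty=O(\sqrt{\log d})$ w.h.p. The cube equations give $x_i-u_i=-(x_i-u_i)^2/(2u_i)$. Hence
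$$|L(t^2\langle c,x-u\rangle)|\le\tfrac{\sqrt d}2\|c\|_\infty L(t^2\|x-u\|^2)=\sqrt d\,\|c\|_\infty s,$$
and (13) holds again.

**Uniqueness.** For $\lambda>\lambda_\star$, inequality (13) forces $m=s=0$ at every optimal $L$. By (10) and Cauchy–Schwarz, $L(t)=L(t^2)=1$, so $L(\|x-v\|^2)=0$. The sphere equation then gives $\sum_{i,j}L((x_i-v_i)^2x_j^2)=0$. Thus every polynomial of degree at most two vanishing at $v$ lies in the kernel of $X$. Hence $X=[v]_2[v]_2^{\mathsf T}$. This also proves that $v$ is the unique maximizer. ∎

## 5 Rounding and Local Search

Let $\Omega$ be the sphere. Following [15], we round an eigenvector of $X$ by normalizing its block indexed by $x_1,\dots,x_d$, when that block is nonzero. For local search we use the power iteration $x\leftarrow\nabla p(x)/\|\nabla p(x)\|$, whose convergence from a warm start was studied in [14]. It is insensitive to the sign of the starting point.

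**Theorem 4.** *Fix $\lambda>\lambda_\star$, $\zeta\in(0,1)$ and $\varepsilon>0$. The following hold w.h.p.*

*(a) Let $X$ be any feasible moment matrix of value at least $(\lambda_\star+\zeta(\lambda-\lambda_\star))d^{3/4}$. One of its leading $\lceil6/\zeta\rceil$ eigenvectors rounds to a point from which power iteration converges to $x^\star$, with contraction factor $O(d^{-1/4})$.*

*(b) If $u$ is instead uniform and independent of $g$, there is a feasible $X$ of value at least $(\lambda_\star-\varepsilon)d^{3/4}$ with an eigenbasis whose rounded points all have correlation $O(\sqrt{\log d/d})$ with $u$.*

*(c) Run STRIDE from a feasible point, with exact projections and constant step size $\sigma\ge d^{-3/4}$. Every projected point from iteration $\lceil108/(\lambda-\lambda_\star)\rceil$ onward satisfies the hypothesis of (a) with $\zeta=\frac12$.*

*Proof.* (a) Let $\bar u$ be the coefficient vector of $\langle u,x\rangle$. By (12), $\bar u^{\mathsf T}X\bar u\ge\zeta-o(1)$. Since $\operatorname{tr}X\le3$, all eigenvalues after the first $\lceil6/\zeta\rceil$ are at most $\zeta/2$. One of the leading eigenvectors therefore has squared inner product at least $\zeta/7$ with $\bar u$. Its rounded point lies in
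$$\mathcal C=\{x\in\Omega:\langle u,x\rangle^2\ge\zeta/7\}.$$
On $\mathcal C$, the iteration is the normalization of
$$u+\frac{\bar G(x,x)}{\lambda d^{3/4}\langle u,x\rangle^2}.$$
The second term has size and Lipschitz constant $O(d^{-1/4})$. The iteration is thus a contraction of $\mathcal C$ into itself. It fixes $x^\star\in\mathcal C$ by stationarity.

(b) Use Theorem 3(b), with an eigenbasis chosen independently of $u$. Apply concentration on the sphere and a union bound over the $O(d^2)$ rounded points.

(c) Let $\Delta_k$ be the optimality gap of the $k$-th projected point. The iterate that STRIDE accepts is feasible and has gap at most $\Delta_k$. Since $\operatorname{tr}X\le3$, the feasible set has squared Frobenius diameter at most $18$.

The projection minimizes the gap plus $\|X-X^{k-1}\|_F^2/(2\sigma)$. Comparison with the segment from $X^{k-1}$ to the optimum gives
$$\Delta_k\le(1-\tau)\Delta_{k-1}+9\tau^2/\sigma\qquad(0\le\tau\le1).$$
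Taking $\tau=2/(k+1)$ yields $\Delta_k\le36/(\sigma(k+1))$ by induction. For the stated $k$, this is at most $\frac13(\lambda-\lambda_\star)d^{3/4}$. ∎

## 6 Concluding Remarks

For Gaussian cubics, the constant $\lambda_\star$ gives both the value of the second-order relaxation on pure noise and the signal strength at which the solution becomes rank one. On the sphere, it is also the objective level above which rounding is guaranteed to reveal the signal. This answers the question of [15] about local search within this model.

We have not treated tightness at $\lambda=\lambda_\star$, non-Gaussian noise, higher relaxation orders, or the cost of each projection. Our estimates are asymptotic and do not give useful error bounds at the dimensions tested in [15].

## A Proof of Lemma 1

In an admissible diagram, every nonempty vertex set has boundary at least three. There are only four legs, so the diagram is connected. Since $\partial W\equiv|W|\pmod2$, it has an even number of vertices. If one vertex carries two legs, its complement has boundary three and is a single vertex. Hence in $D\in\mathcal D$, legs $1,2$ meet distinct vertices, and so do legs $3,4$.

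(a) Consider $W=W_1\cup W_2$ in a composition, with $|W|\ge2$. Then $\partial W=\partial W_1+\partial W_2-2j$, where $j$ counts the joining edges inside $W$. If $j=2$, both parts have at least two vertices. If $j=1$, both are nonempty. If $j=0$, both are nonempty or one has at least two vertices. In each case $\partial W\ge4$, which proves closure.

In $D\in\mathcal D$, a single vertex has cut at least three. A larger set $W$ has cut at least two, with equality exactly when it carries legs $1,2$ and $\partial W=4$. Suppose such a $W$ is proper and has $e\le2$ edges to its complement. The complement then has boundary $2e\ge3$. Thus $e=2$ and $W$ is a split.

(b) For two splits $W,W'$, the sets $W\setminus W'$ and $W'\setminus W$ carry no legs. Counting edges gives
$$\partial(W\setminus W')+\partial(W'\setminus W)\le2+2.$$
So one of them is empty, and splits are nested. A split of a composition therefore lies between two consecutive prefixes. It induces a cut of size two in the corresponding prime factor, and this cut must be trivial.

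(c) Two splittings along different pairings divide the vertices into four classes, each carrying one leg. At most four edges join different classes. The four boundaries thus sum to at most $12$, so each class is a single vertex. ∎

## B Proof of Lemma 3

**Operators on Gaussian space.** On polynomials in $g$, with the Gaussian $L^2$ norm, multiplication by $g_I$ equals $\partial_I+\partial_I^*$. Hence $G_I=A_I+A_I^*$, where
$$A_I=6^{-1/2}\sum_\pi\partial_{I^\pi},\qquad A_IA_J^*-A_J^*A_I=\sum_{\pi\in S_3}\mathbf 1_{I=J^\pi}.\tag{14}$$

Consider matrices $M$ whose entries are polynomials of bounded degree in these operators. Let $\|M\|_N$ be the norm of $M$ on vectors of polynomials of degree at most $N$. Write $M=\widetilde O(d^\alpha)$ if $\|M\|_N\le CN^Cd^\alpha$ for all $N\ge1$, with $C$ independent of $N$ and $d$. Such bounds multiply and pass to adjoints. Write $M\approx M'$ if $M-M'=\widetilde O(d^{-1/2})$.

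Suppose $M$ is a random matrix with at most $d^2$ columns, whose entries are polynomials of degree at most $k$ in $g$. Put $q=\lceil\log^2d\rceil$ and $N=2kq$. Applying $(M^{\mathsf T}M)^q$ to constant vectors gives
$$\mathbb E\operatorname{tr}(M^{\mathsf T}M)^q\le d^2\|M\|_N^{2q}.$$
By Markov's inequality, with probability at least $1-d^{-2}$,
$$\|M\|\le d^{2/q}\|M\|_N=(1+o(1))\|M\|_N.\tag{15}$$
In particular, $\widetilde O(d^\alpha)$ implies a norm bound $d^{\alpha+o(1)}$ w.h.p.

**Cut bounds.** The Wick product expands as $[D]=\sum_{W\subseteq V(D)}D_W$. In $D_W$, vertices in $W$ contribute $A^*$, the others contribute $A$, and all factors $A^*$ stand on the left.

Such an operator factors as $(\mathbf A^r)^*K\mathbf A^s$. Here $\mathbf A^s$ lists all $s$-fold products of the $A_I$, and $K$ is the coefficient matrix. Its rows are indexed by the matrix row and the half-edges at $W$. Its columns are indexed by the matrix column and the remaining half-edges. The Hermite expansion gives $\|\nabla f\|\le\sqrt N\|f\|$ in degree at most $N$, so the operator is $\widetilde O(\|K\|)$.

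Apart from its normalization, $K$ is a tensor product of Kronecker deltas, one for each edge. A delta joining a row index to a column index has norm $1$. Any other has norm $\sqrt d$. A diagram with $v$ vertices has $(3v+4)/2$ edges, so
$$D_W=\widetilde O\big(d^{\,1-\operatorname{cut}(W)/2}\big).\tag{16}$$

For the $d\times d$ matrix $[D]\omega$, there are $(3v+2)/2$ deltas and an extra factor $d^{-1/2}$. For a slice, there are $3v/2$ deltas and two unit vectors. In both cases connectivity forces at least one delta to join a row index to a column index. Both matrices are therefore $\widetilde O(d^{-1/2})$. By (15) and a union bound over slices, part (a) follows.

For a prime $a$, put $a^+=a_{V(a)}$ and $a^-=a_\varnothing$, and extend linearly. Both are $\widetilde O(1)$. Lemma 1 and (16) give
$$[a_1\cdots a_m]\approx\sum_{j=0}^ma_1^+\cdots a_j^+\,a_{j+1}^-\cdots a_m^-.\tag{17}$$
Counting deltas also gives $a^-\omega=\widetilde O(d^{-1})$ as a column vector, and likewise $\omega^{\mathsf T}a^+=\widetilde O(d^{-1})$.

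**The key relation.** Let $\Pi=\mathcal I-\omega\omega^{\mathsf T}$. For a letter $a$, put $\ell(a)=\Pi a^+\Pi$, so that $\ell(a)^*=\Pi a^-\Pi$. We claim that letters satisfy
$$\ell(a)^*\ell(b)\approx\langle a,b\rangle\Pi.\tag{18}$$
The left side is $\approx\Pi a^-b^+\Pi$. By bilinearity, it suffices to analyze $a^-b^+$ for primes $a,b$.

Use (14) to move all factors $A^*$ to the left. Each resulting term matches some vertices of $a$ with vertices of $b$, together with their half-edges. Let $W\subseteq V(a)$ and $W'\subseteq V(b)$ be the unmatched sets.

Glue the matched half-edges, and glue legs $3,4$ of $a$ to legs $1,2$ of $b$. The edges form cycles and paths that alternate between $a$ and $b$. A path end has *row type* if it is at $W'$ or is the outer end of leg $1$ or $2$ of $a$. The other ends have *column type*.

If $a$ and $b$ have $e$ edges in total, the normalization is $d^{2-e/2}$. In the coefficient norm, a cycle contributes $d$, a path with ends of equal type contributes $\sqrt d$, and any other path contributes $1$. Give a component of length $k$ the cost $k-2$, $k-1$ or $k$, respectively. The term is then $\widetilde O(d^{2-\mathrm{cost}/2})$, which is negligible if the total cost is at least five.

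Let $x$ count the legs $1,2$ of $a$ attached to $W$, and let $y$ count the legs $3,4$ of $b$ attached to $W'$. Put $\alpha=\partial W-x$ and $\beta=\partial W'-y$. Paths of length one cost $x+y$ in total. Longer paths have $(2-x)+\alpha+(2-y)+\beta$ ends in total.

Each longer path costs at least two, unless it has length two and ends of equal type, in which case it costs one. Let $n_1$ count these exceptions of row type; they join a leg of $a$ to $W'$. Let $n_2$ count those of column type; they join $W$ to a leg of $b$. Then
$$\mathrm{cost}\ge4+\alpha+\beta-n_1-n_2,\qquad n_1\le2-x,\qquad n_2\le2-y.$$
There are three cases.

1. *Both $W$ and $W'$ are nonempty.* Then $\alpha\ge3-x$ and $\beta\ge3-y$, so the cost is at least six.

2. *Exactly one is nonempty*, say $W$; the other case follows by taking adjoints. Then $\beta=n_1=0$, and the cost is at least $2+\alpha$. The set $W$ is proper and has even size, so $x+\alpha\ge4$. If $\alpha\le2$, then $x=\alpha=2$ and $\operatorname{cut}(W)=2$, contradicting primality. So the cost is at least five.

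3. *Both are empty.* There are exactly two paths. If their ends have equal types, the term is a multiple of $\omega\omega^{\mathsf T}$ and is removed by $\Pi$. Otherwise the cost is at least four, with equality exactly when every component has length two. Equality means that the matching is an isomorphism $a\to b$ sending legs $3,4$ to $1,2$, and legs $1,2$ to $3,4$ in either order. Such a term is the identity or the swap, and it compresses to $\Pi$.

For letters, the two orders contribute equally. This gives the factor two in the inner product and proves (18).

**Proof of (b).** By (17), $\Pi[\eta]\Pi\approx\ell(\eta)+\ell(\eta)^*$. Thus (18) and (15) give $\|\Pi[\eta]\Pi\|\le2\|\eta\|+o(1)$. Also $\|[\eta]\|\le d^{o(1)}$. The blocks involving $\omega$ are therefore dominated by $o(1)\mathcal I+\sqrt d\,\omega\omega^{\mathsf T}$.

**Proof of (c).** For a word $w=a_1\cdots a_m$ in letters, define the random matrices
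$$E(w)=\sum_{j=0}^m[a_1\cdots a_j]\,\omega\omega^{\mathsf T}\,[a_{j+1}\cdots a_m],\qquad M(w)=[w]-E(w).$$
Insert $\mathcal I=\Pi+\omega\omega^{\mathsf T}$ between the $+$ and $-$ factors in (17). Using $a^-\omega\approx0$ and $\omega^{\mathsf T}a^+\approx0$, we obtain
$$M(w)\approx\sum_{j=0}^m\ell(a_1)\cdots\ell(a_j)\,\ell(a_{j+1})^*\cdots\ell(a_m)^*,\qquad M(1)=\Pi.$$
Multiply two such sums, and apply (18) wherever a factor $\ell^*$ precedes a factor $\ell$. This gives
$$M(va)M(bw)\approx M(vabw)+\langle a,b\rangle M(v)M(w).\tag{19}$$

For $P\in\mathcal A$, abbreviate $M(P(h,\xi))$ to $M(P)$, and put
$$\Delta(P)=M(P^*\cdot P)-M(P)^{\mathsf T}M(P).$$
Sort the words of $P$ by their first symbol, so that $P=P_0+hP'+zP''$. Comparing (1) with (19) gives
$$\Delta(P)\approx\Delta(P')+\Delta(P'')+(1-\|\xi\|^2)\,M(P'')^{\mathsf T}M(P'').$$
For constant $P$ we have $\Delta(P)=0$. By induction on word length, $\Delta(P)$ differs from a positive semidefinite random matrix by $\widetilde O(d^{-1/2})$. The same then holds for $M(F)$ whenever $F$ is a sum of squares. By (15), $M(F)\succeq-o(1)\mathcal I$ w.h.p.

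Finally, $E(F(h,\xi))$ is $\Gamma$-invariant because $F$ is self-adjoint. It has the required form by part (a). ∎
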